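# Torsions as Coordinates of Molecular Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary methods interpret a manifold of molecular configurations by expressing its coordinates through the torsions of the bond diagram. They can succeed only along directions that the torsions detect. This paper determines how many such directions there are. For every bond diagram, we give an exact formula, computable in polynomial time, for the generic rank of the torsion dictionary. A second formula covers the torsions together with the bond lengths. It is a counterpart of the Molecular Theorem of Katoh and Tanigawa, with torsions in place of bond angles. Finally, for any diagram other than a single ring, and under a local nondegeneracy condition, we show that the signed torsions have full rank exactly when they determine the shape globally, and that this happens exactly when the bond directions determine it.

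---

Koelle et al. (2018) attach physical meaning to a learned manifold by writing the gradients of its embedding coordinates as sparse combinations of gradients from a dictionary. For molecular dynamics data, their main dictionary consists of the torsions of all three-bond paths in the bond diagram. A deformation that leaves every torsion stationary cannot be explained by this dictionary, whichever regression is used. So one question comes before the statistical ones: *given a bond diagram, how much of the molecule's shape do its torsions determine?*

Counting the torsions does not answer it. Adamantane and cubane each have 108 torsions, nine about each of twelve carbon–carbon bonds. The evident linear relations among torsions about a common bond leave 60 in both molecules. The true ranks are 53 and 33. The missing relations are nonlinear and depend on how the rings fit together.

We prove that, at a generic configuration of any molecule with $N$ atoms,

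$$
\operatorname{rank}(\text{torsions})=\rho-\kappa_3-t+\ell_1+2\ell_2,
$$

$$
\operatorname{rank}(\text{torsions and bond lengths})=3N-\kappa_6-\ell_1 .
$$

Here $\rho$ is the known rank of the directions of the nonterminal bonds. The numbers $\kappa_3$ and $\kappa_6$ come from cutting the diagram at atoms with two nonterminal neighbors, and $t,\ell_1,\ell_2$ are elementary counts of triangles and terminal atoms. We also characterize the diagrams whose torsions determine the entire shape.

Section 1 sets up the problem and Section 2 recalls two tools from rigidity theory. Section 3 gives the counting algorithm and the linear system behind it. Earlier work is reviewed in Section 4. Section 5 contains the main theorems, Section 6 gives examples, and Section 7 concludes. One technical lemma is proved in the Appendix.

## 1 Problem formulation and assumptions

A *bond diagram* is a connected simple graph $G$ on $N$ atoms. A *configuration* $r\in(\mathbb R^3)^N$ places the atoms so that any two bond vectors at a common atom are linearly independent. It is *regular* if the same holds for any three. A statement holds *generically* if it holds off the zero set of a nonzero polynomial in $r$. In particular, it then holds almost surely under any distribution with a density.

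For an oriented bond $e$, let $b_e$ be its vector and $u_e=b_e/\|b_e\|$. For bonds $e,f$ pointing away from a common atom, $n_{ef}$ is the unit vector along $u_e\times u_f$.

Given a path $ABCD$ on four distinct atoms, the *signed torsion* $g_{ABCD}\in\mathbb R/2\pi\mathbb Z$ is the oriented angle about the axis $BC$ from the half-plane containing $A$ to the half-plane containing $D$. The dictionary $\mathcal G$ consists of all these functions, and $D\mathcal G$ is their Jacobian with respect to $r$. Torsions are invariant under translations, rotations and dilations, so $\operatorname{rank}D\mathcal G\le 3N-7$, the dimension of the shape space.

Koelle et al. use unsigned torsions. Where these are smooth, their differentials agree with ours up to sign. All our rank statements therefore apply to both conventions.

**The skeleton.** A *leaf* is an atom of degree one, such as a hydrogen. Deleting the leaves of $G$, once, gives the *skeleton* $K$, with bond set $E$. We assume $E\ne\emptyset$, since otherwise there are no torsions.

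An atom is a *hinge* if its degree in $K$ is two, and a *branch atom* if that degree is at least three. Let $H$ be the set of hinges. For $v\in H$, let $n_v$ be a unit normal to its two skeleton bonds. A *thread* is a maximal path of $K$, possibly closed, whose interior atoms are hinges.

Let $\ell_1$ be the number of leaves attached to atoms of degree one in $K$, and let $\ell_2$ be the number of other leaves. For $Z\subseteq H$, put

$$
t(Z)=\sum_{\text{triangles }\Delta\text{ of }K}\max(|Z\cap\Delta|-1,\,0).
$$

Only triangles with at least two hinges contribute. We call them *loose*.

**Challenges.** Going around a ring, one must return both to the initial orientation and to the initial position. Each requirement constrains the torsions. Their coefficients depend on the same atomic coordinates, so the two requirements cannot be assumed independent, and the normals $n_v$ cannot be assumed generic.

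## 2 Bond directions and hinged bodies

**Direction rigidity.** A velocity field assigns a vector $z_v$ to each atom, and a dot denotes differentiation along it. It is a *parallel redrawing* of a subgraph $C$ if $\dot u_e=0$ on $C$, that is, if $z_w-z_v\in\mathbb Rb_e$ for every bond $e=vw$ of $C$. The subgraph is *direction rigid* at $r$ if all its parallel redrawings are *trivial*, meaning of the form $z_v=\lambda r_v+z_0$. Such a subgraph is connected. It also has no cut atom, since one side could be dilated about that atom.

Write $V(F)$ for the atoms incident to a set $F$ of bonds. Define

$$
\rho(K)=\min\sum_i\bigl(3|V(E_i)|-4\bigr), \tag{1}
$$

where the minimum is over partitions of $E$ into nonempty sets $E_i$. The same definition applies to any graph.

**Lemma 1** (Lovász, 1977; Whiteley, 1996). *Generically, the map $r\mapsto(u_e)_{e\in E}$ has rank $\rho(K)$.*

This is an instance of Lovász's formula for subspaces cut by a generic hyperplane, of which Raz and Wigderson (2019) give a detailed proof.

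**Cells.** Among the partitions attaining (1), fix one with the largest number of parts, and call its parts *cells*. A cell is *large* if it has at least two bonds.

**Lemma 2.** *A large cell $C$ satisfies $2|C|>3|V(C)|-4$. Generically, every cell is direction rigid. Moreover, given a velocity field on each cell, there is a single velocity field on $K$ with the same $\dot u_e$ for every $e\in E$.*

**Proof.** If the inequality failed, splitting $C$ into single bonds would give a minimizing partition with more parts.

The map $z\mapsto(\dot u_e)_{e\in C}$ has rank at most $3|V(C)|-4$. The image of $z\mapsto(\dot u_e)_{e\in E}$ lies in the direct sum of the images for the cells. By Lemma 1, its dimension is the sum of these upper bounds. Hence each bound is attained, and the image is the whole direct sum. ∎

**Hinged bodies.** Let $Z\subseteq H$, and let $y=(y_v)_{v\in Z}$ be nonzero vectors in $\mathbb R^k$. Define $\Omega(Z,y)$ as the space of maps $\omega:E\to\mathbb R^k$ such that, whenever $e$ and $f$ meet at an atom $v$,

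$$
\omega_e-\omega_f\in\mathbb Ry_v\ \text{ if }v\in Z,\qquad \omega_e=\omega_f\ \text{ if }v\notin Z .
$$

Orient each thread, and fix a basis of the cycle space of $K$ consisting of simple cycles. For a hinge $v$, let $a_v$ have one entry for each basis cycle. The entry is $1$, $-1$ or $0$ according as the cycle crosses $v$ forwards, backwards or not at all. Hinges on the same thread have the same $a_v$.

Write the jump of $\omega$ across $v$ as $\theta_vy_v$. The jumps determine $\omega$ up to a constant, and their only constraint is that they sum to zero around cycles:

$$
\sum_{v\in Z}\theta_v\,a_v\otimes y_v=0. \tag{2}
$$

Consequently

$$
\dim\Omega(Z,y)=k+|Z|-\operatorname{rank}\{a_v\otimes y_v:v\in Z\}. \tag{3}
$$

For $Y\subseteq H$, let $c(Y)$ be the number of components obtained from $K$ by separating the two bonds at each atom of $Y$. Put

$$
\kappa_k(Z)=\max_{Y\subseteq Z}\bigl(k\,c(Y)-(k-1)|Y|\bigr).
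$$

Call a set of hinges *$k$-colorable* if it splits into $k$ classes, in each of which the vectors $a_v$ are linearly independent.

**Lemma 3** (Whiteley, 1988; Tay, 1989). *The largest $k$-colorable subset of $Z$ has size $|Z|+k-\kappa_k(Z)$. For all $y$ we have $\dim\Omega(Z,y)\ge\kappa_k(Z)$, with equality for generic $y$.*

**Proof.** Equation (3) in dimension one shows that $\{a_v:v\in Y\}$ has rank $|Y|+1-c(Y)$. By the matroid union theorem (Edmonds, 1968), the largest $k$-colorable subset has size

$$
\min_{Y\subseteq Z}\bigl(|Z\setminus Y|+k(|Y|+1-c(Y))\bigr)=|Z|+k-\kappa_k(Z).
$$

Each term in the minimum bounds the rank in (3) from above. The bound is attained by taking $y_v$ to be the $i$th coordinate vector on the $i$th color class. It is therefore attained for generic $y$. ∎

## 3 The TorsionRank algorithm

### 3.1 Overview and computation

> **TorsionRank** (bond diagram $G$)
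>
> 1. Form the skeleton $K$, and find $H$, $t(H)$, $\ell_1$ and $\ell_2$.
> 2. Compute $\rho(K)$ from (1).
> 3. Compute $\kappa_3(H)$ and $\kappa_6(H)$ from largest 3-colorable and 6-colorable subsets of $H$.
> 4. **Output** $\rho(K)-\kappa_3(H)-t(H)+\ell_1+2\ell_2$ for the torsions, and $3N-\kappa_6(H)-\ell_1$ for the torsions with the bond lengths.

Step 2 is a Dilworth truncation and Step 3 is matroid partition. Both have deterministic polynomial time algorithms (Raz and Wigderson, 2019; Edmonds, 1968). Correctness is proved in Theorems 7 and 9.

### 3.2 From torsion gradients to angular velocities

A deformation that preserves the torsions gives each skeleton bond an angular velocity. Let $\mathcal Z$ be the space of pairs $(z,\omega)$ in which $z$ is a velocity field on $K$, $\omega\in\Omega(H,n)$, and

$$
\dot u_e=\omega_e\times u_e\quad\text{for all }e\in E. \tag{4}
$$

For a hinge $v$, let $h_v=(n_v,\;r_v\times n_v)\in\mathbb R^6$. This vector represents rotation about the line through $r_v$ with direction $n_v$.

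**Lemma 4.** *Let $r$ be regular. The null space of $D\mathcal G$ maps linearly onto $\mathcal Z$, with kernel of dimension $2\ell_1+\ell_2$. If the bond lengths are added to the dictionary, the null space has dimension $\dim\Omega(H,h)+\ell_1$.*

**Proof.** Fix $e\in E$. Each bond $f$ of $G$ adjacent to $e$ lies in a half-plane bounded by the line of $e$. Take two such bonds at opposite ends of $e$. They either define a torsion, or close a triangle and share a half-plane. Both ends of $e$ carry such bonds. So the torsions about $e$ are stationary exactly when all these half-planes turn with a common angular velocity $\omega_e$, which is then unique. This means that (4) holds for $e$ and that

$$
(\dot u_f-\omega_e\times u_f)\cdot n_{ef}=0\quad\text{for all }f\text{ adjacent to }e. \tag{5}
$$

Suppose $f$ is also a skeleton bond. By (4), condition (5) says that $\omega_f-\omega_e$ is orthogonal to $u_f\times n_{ef}$. With $e$ and $f$ exchanged, it says that this vector is orthogonal to $u_e\times n_{ef}$. Together the two conditions are equivalent to $\omega_e-\omega_f\in\mathbb Rn_{ef}$.

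For three skeleton bonds at one atom, the three differences sum to zero, and the three normals are independent. Hence the differences vanish. Thus (5), taken over skeleton bonds, says precisely that $\omega\in\Omega(H,n)$.

It remains to extend a pair in $\mathcal Z$ to the leaves. Let $f$ be a leaf bond at a skeleton atom $v$.

- If $v$ has degree one in $K$, then (5) is one equation on $\dot u_f$.
- If $v$ is a hinge, then (5) is two equations, which are independent by regularity.
- If $v$ is a branch atom, then the $\omega_e$ at $v$ coincide, and (5) says $\dot u_f=\omega_e\times u_f$.

In each case there is a solution, and the length of $f$ is free. This gives $2\ell_1+\ell_2$ free parameters, or $\ell_1$ if lengths are fixed.

Finally, suppose lengths are fixed. Then (4) says that there is a vector $\mu_e$ with $z_v=\omega_e\times r_v+\mu_e$ at both ends of $e$. Two bonds at $v$ assign it the same velocity exactly when $\mu_e-\mu_f=r_v\times(\omega_e-\omega_f)$. So the length-preserving pairs in $\mathcal Z$ correspond bijectively to the maps $(\omega,\mu)\in\Omega(H,h)$. ∎

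## 4 Related work

The analyses of Koelle et al. (2018) and Zhang et al. (2023) take rank conditions on the dictionary as hypotheses. We derive the rank from the bond diagram. Redundancy among internal coordinates is an old subject in spectroscopy (Decius, 1949), and Dix (2006) develops general coordinate systems that mix lengths, angles and torsions. The redundancy among torsions about a single bond is also used in conformer generation (Ganea et al., 2021).

The closest work is the preprint *Signed Dihedral-Angle Rigidity of Three-Dimensional Graphs* (arXiv:2612.40483). For a prescribed set of signed dihedral angles, it proves that rigidity implies direction rigidity. It gives an algebraic identity for the rank lost in passing from directions to angles, and it proves global determination for complete graphs. It does not claim a combinatorial characterization for general sets of angles. The view of the rank as a direction rank minus a loss, and the necessity of direction rigidity in Theorem 10, should be credited to that paper. Theorem 7 evaluates the loss for the torsion dictionary of every graph. Theorem 10 supplies the converse implication and global determination for every graph with an atom of degree at least three.

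Molecular rigidity theory usually fixes bond lengths and bond angles and lets the torsions vary (Jacobs, 1998). The Molecular Theorem of Katoh and Tanigawa (2011) gives the generic rank of those constraints. For minimum degree at least two, the rank is $3N-\max_F(6\,\mathrm{comp}(G-F)-5|F|)$, where $F$ ranges over sets of bonds and $\mathrm{comp}$ counts components. Theorem 9 has the same form, with cuts at atoms instead of bonds. Our rotation axes are normal to the bonds and obey different incidence conditions, so a separate proof is needed. It uses the standard idea that a distant hinge acts as a slider (Crapo and Whiteley, 1982).

Other angular rigidity problems include those for dihedral angles of convex polyhedra (Mazzeo and Montcouquiol, 2011) and for angles in planar frameworks (Dewar et al., 2024).

## 5 Theoretical results

### 5.1 The rank of the torsion dictionary

The first lemma shows that direction rigidity forces the orientations of the bonds to agree. We state it for both infinitesimal and finite rotations.

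**Lemma 5.** *Let $r$ be regular, and let $C\subseteq K$ be direction rigid with at least two bonds. Then $C$ is a cycle or contains at least two branch atoms of $K$.*

*Suppose it contains at least two. Let $Q_e$, for $e\in C$, be $3\times3$ matrices that are all skew-symmetric or all rotations. Assume that $Q_e=Q_f$ when $e,f$ meet at a branch atom, and that $Q_en_v=Q_fn_v$ when they meet at a hinge $v$. Then all the $Q_e$ are equal.*

**Proof.** The graph $C$ is connected and has no cut atom, so its minimum degree is at least two. It therefore contains every thread with which it shares a bond. If it has at most one branch atom, then all its other atoms have degree two, and it is a cycle.

Assume now that it has at least two branch atoms. We claim that the bond vectors $b_1,\dots,b_m$ of each thread in $C$ are linearly independent. Suppose $\sum s_ib_i=0$ nontrivially. Give the $j$th interior atom the velocity $\sum_{i\le j}s_ib_i$, and keep all other atoms fixed. This is a nonzero parallel redrawing. Since $C$ is not a single thread, it vanishes at both ends of some bond, so it is not trivial. This contradiction proves the claim. In particular, each thread has at most three bonds.

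Write $Q_x$ for the common matrix at a branch atom $x$. Fix $q\in\mathbb R^3$ and set $z_x=Q_x^{T}q$. For a thread from $x$ to $x'$, the vector $z_{x'}-z_x$ lies in the span of the thread's bonds:

- With one bond, this vector is zero.
- With two bonds and hinge $v$, we have $(z_{x'}-z_x)\cdot n_v=q\cdot(Q_{x'}-Q_x)n_v=0$.
- With three bonds, the span is $\mathbb R^3$.

Hence $z$ extends along the threads to a parallel redrawing of $C$, which must be trivial. For any two branch atoms and every $q$, it follows that

$$
(Q_{x'}-Q_x)^Tq\in\mathbb R(r_{x'}-r_x).
$$

So $Q_{x'}-Q_x$ has rank at most one. A skew-symmetric matrix of rank at most one is zero, and two rotations that agree on a plane are equal. Thus all the $Q_x$ equal one matrix $Q$.

The only bonds not incident to a branch atom are the middle bonds of three-bond threads. The matrix of such a bond agrees with $Q$ on two independent normals, so it also equals $Q$. ∎

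By Lemma 2, a large cell that is a cycle is a triangle. So every large cell either contains two branch atoms or is a loose triangle.

Conversely, every loose triangle is a cell. It meets the rest of $K$ in at most one atom, so no other large cell can contain any of its bonds. Three single bonds would contribute $6$ to (1), whereas the triangle contributes $5$.

The next lemma shows that, apart from loose triangles, the actual normals behave like generic vectors.

**Lemma 6.** *Generically, $\dim\Omega(Z,n)=\kappa_3(Z)+t(Z)$ for every $Z\subseteq H$.*

**Proof.** Let $Z_0$ consist of the hinges in $Z$ that lie in no large cell. Both skeleton bonds at such a hinge are cells on their own.

We first show that $\dim\Omega(Z_0,n)=\kappa_3(Z_0)$. For the moment, treat the vectors $b_e$ of these bonds as free variables, and take generic $(y_v)_{v\in Z_0}$. If both ends $v,w$ of $e$ are in $Z_0$, put $b_e=y_v\times y_w$. If only $v$ is, choose $b_e$ generically in $y_v^\perp$. The two bonds $e,f$ at each $v\in Z_0$ then span $y_v^\perp$.

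By Lemma 3, the family $\{a_v\otimes(b_e\times b_f)\}_{v\in Z_0}$ thus has a minor of order $|Z_0|+3-\kappa_3(Z_0)$ that is a nonzero polynomial. This minor is homogeneous in each bond vector. By Lemma 2, the directions of the single-bond cells fill an open subset of a product of spheres as $r$ varies. So the minor is also a nonzero polynomial in $r$, which proves the assertion.

Now consider (2) for all of $Z$. Lemma 5, applied to the matrices $q\mapsto\omega_e\times q$, gives $\theta_v=0$ on every large cell with at least two branch atoms.

A loose triangle $\Delta$ shares no bond with another cycle. Its hinges therefore appear in just one vector equation of (2), which involves no other hinges. Their normals are parallel, so this equation has $\max(|Z\cap\Delta|-1,0)$ independent solutions. The remaining equations are (2) for $Z_0$. Hence

$$
\dim\Omega(Z,n)=\kappa_3(Z_0)+t(Z).
$$

Finally, let $y$ agree with $n$ except on the loose triangles, and choose it linearly independent on each of those. The same argument gives $\dim\Omega(Z,y)=\kappa_3(Z_0)$. By Lemma 3, $\kappa_3(Z)\le\kappa_3(Z_0)$. The reverse inequality holds by definition. ∎

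**Theorem 7** (Rank of the torsions). *For every bond diagram, generically,*

$$
\operatorname{rank}D\mathcal G=\rho(K)-\kappa_3(H)-t(H)+\ell_1+2\ell_2 .
$$

**Proof.** We show that every $\omega\in\Omega(H,n)$ admits a velocity field satisfying (4). By Lemma 2, it is enough to find one on each cell.

On a single bond, or on a large cell with at least two branch atoms, $\omega$ is constant, in the second case by Lemma 5. There the field $z_v=\omega\times r_v$ works.

On a loose triangle, the $\omega_e$ differ by multiples of the normal to its plane. After subtracting a rigid rotation, we must turn the three sides within the plane at prescribed rates. To do so, rotate each of the three lines about one of its points and follow their intersections.

Thus $\mathcal Z$ projects onto $\Omega(H,n)$. The kernel consists of the parallel redrawings of $K$, and has dimension $3(N-\ell_1-\ell_2)-\rho(K)$. By Lemmas 4 and 6, the null space of $D\mathcal G$ has dimension

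$$
3(N-\ell_1-\ell_2)-\rho(K)+\kappa_3(H)+t(H)+2\ell_1+\ell_2 .
$$

Subtracting this from $3N$ gives the formula. ∎

The proof shows that the two closure requirements of Section 1 decouple. To first order, whenever the orientations close up around all rings, the bond lengths can be adjusted so that the positions do too. This also tells us which planar angles the dictionary explains.

**Corollary 8.** *Generically, the gradient of the skeleton bond angle at a hinge $v$ lies in the span of the torsion gradients if and only if*

$$
\kappa_3(H\setminus\{v\})+t(H\setminus\{v\})=\kappa_3(H)+t(H).
$$

*The gradients of all bond angles lie in this span if and only if $\kappa_3(H)=3$ and $t(H)=\ell_1=0$.*

**Proof.** Every $\omega\in\Omega(H,n)$ comes from a null vector of $D\mathcal G$, along which the angle at $v$ changes at rate $\pm\theta_v$. So the first property is equivalent to $\Omega(H,n)=\Omega(H\setminus\{v\},n)$, and Lemma 6 applies.

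If all bond angles are stationary along null vectors, then every $\omega$ is constant. Also $\ell_1=0$, since a leaf counted by $\ell_1$ can move freely in its half-plane. Conversely, if every $\omega$ is constant and $\ell_1=0$, then (4) and (5) make all bond directions rotate together. By Lemma 6, every $\omega$ is constant exactly when $\kappa_3(H)=3$ and $t(H)=0$. ∎

### 5.2 Torsions with fixed bond lengths

Simulations often hold the bond lengths fixed. The next theorem counts the motions that the torsions then miss.

**Theorem 9** (Rank with bond lengths). *For every bond diagram, the torsions and the bond lengths together have generic rank $3N-\kappa_6(H)-\ell_1$.*

**Proof.** By Lemma 4, we must show that $\dim\Omega(H,h)=\kappa_6(H)$. Let $H'$ be the set of hinges that lie on no triangle.

The hinges of a triangle have a common normal, and their positions are affinely independent in its plane. Their vectors $h_v$ are therefore independent. Summing the jumps around the triangle gives $\theta_v=0$ at these hinges, so $\Omega(H,h)=\Omega(H',h)$.

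Lemma 13 in the Appendix shows that the generic rank of $\{a_v\otimes h_v:v\in H'\}$ is at least the size of any 6-colorable subset of $H'$. With (3) and Lemma 3, this gives

$$
\kappa_6(H)\le\dim\Omega(H,h)=\dim\Omega(H',h)\le\kappa_6(H')\le\kappa_6(H).\qquad ∎
$$

In particular, lengths and torsions leave only rigid motions exactly when $\ell_1=0$ and $5|Y|\ge6(c(Y)-1)$ for all $Y\subseteq H$.

### 5.3 Global recovery of the shape

A rank condition usually yields only a local functional relation. For torsions, full rank yields a global one, and genericity is not needed.

**Theorem 10** (Global recovery). *Suppose $G$ has an atom of degree at least three, and let $r$ be regular. The following are equivalent.*

*(a) $D\mathcal G$ has rank $3N-7$ at $r$.*

*(b) $G$ is direction rigid at $r$.*

*(c) Every configuration with the same signed torsions as $r$ is obtained from $r$ by a translation, a rotation and a positive dilation.*

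**Proof.** Let $z$ be a parallel redrawing. For small $\varepsilon$, the configuration $r+\varepsilon z$ has the same bond directions as $r$, hence the same torsions. Under (a), $z$ is an infinitesimal similarity. Under (c), $r+\varepsilon z$ is similar to $r$. In both cases the rotational part fixes two independent directions, so $z$ is trivial. Thus each of (a) and (c) implies (b).

Assume (b). Then $G$ has no leaves, so $G=K$. It is not a cycle, so it has at least two branch atoms by Lemma 5. If $z$ is a null vector of $D\mathcal G$, Lemmas 4 and 5 show that its angular velocities all equal one vector $\omega$. Then $z_v-\omega\times r_v$ is a parallel redrawing and hence trivial. This proves (a).

For (c), let $r'$ have the same signed torsions, and mark its quantities with primes. For each bond $e$, a single rotation $R_e$ carries $u_e$ and all the half-planes about $e$ to their counterparts. Hence, for adjacent bonds,

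$$
R_en_{ef}=n'_{ef}=R_fn_{ef}.
$$

Take three bonds $e_1,e_2,e_3$ at a branch atom, and consider the triple of normals $(n_{e_2e_3},n_{e_3e_1},n_{e_1e_2})$. Any two of them are carried to their counterparts by one of the $R_{e_i}$. So the triples for $r$ and $r'$ have the same Gram matrix.

The determinant of each triple is a positive multiple of the squared determinant of the three bond vectors. It is therefore positive for $r$ and nonnegative for $r'$. Hence one rotation carries the first triple to the second. Each $R_{e_i}$ agrees with this rotation on two independent vectors, and so equals it.

Lemma 5 now shows that all the $R_e$ equal one rotation $R$. The configuration $R^{-1}r'$ has the same bond directions as $r$. By (b), it is a translate of $\lambda r$, and $\lambda>0$. ∎

A ring has too few torsions to reach rank $3N-7$. Together with Lemma 1, the theorem therefore says that *the signed torsions determine a generic shape if and only if $G$ is not a ring and $\rho(G)=3N-4$.*

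On the set of oriented shapes where Theorem 10 applies and (b) holds, the torsion map $g$ is an injective immersion. It embeds any compact data manifold contained in this set. Every smooth embedding map $\phi$ of that manifold can then be written globally as a smooth function of $g$.

### 5.4 Subdictionaries

Koelle et al. select one representative torsion for each relevant bond. When the bond directions are unconstrained, every such selection is independent, even in the presence of rings.

**Proposition 11.** *Suppose $2|F|\le3|V(F)|-4$ for every nonempty $F\subseteq E$. Then any choice of one torsion about each skeleton bond generically has linearly independent gradients.*

**Proof.** Each torsion gradient is a bond length times a rational function of $r$, so it suffices to prove independence at one configuration. By Lemma 1, the directions of all bonds of $G$ can be varied independently. We may therefore treat them as free points of the sphere.

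Let $\zeta_e$ be the stereographic coordinate of $u_e$, and put $\eta_e=\bar\zeta_e$. The azimuth of $u_f$ about $u_e$ is $\alpha(e,f)=\arg\frac{\zeta_f-\zeta_e}{1+\eta_e\zeta_f}$, so that

$$
2i\,\alpha(e,f)=\log\frac{(\zeta_f-\zeta_e)(1+\zeta_e\eta_f)}{(\eta_f-\eta_e)(1+\eta_e\zeta_f)} .
$$

The chosen torsion about $e$ has two flanking bonds $e',e''$, which share no atom. Up to sign and a constant, it equals $g_e=\alpha(e,e')-\alpha(e,e'')$.

Link two skeleton bonds if each flanks the other. The links form paths and cycles. The torsions on a cycle of links involve only the directions on that cycle. They are the torsions of a ring of some length $m\ge4$, and by Theorem 7 they have rank $2m-m=m$.

Let $P$ be the set of bonds on the paths, including paths with one element. It remains to show that $J=(\partial g_e/\partial\zeta_f)_{e,f\in P}$ is nonsingular somewhere. Since $\det J$ is rational in $(\zeta,\eta)$, we may treat $\zeta$ and $\eta$ as independent variables.

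Order each path. Name the flanking bonds so that a successor of $e$ is always $e'$ and a predecessor is always $e''$. Multiply column $f$ by $1+\zeta_f\eta_{f'}$, and let $\zeta_f\to-1/\eta_{f'}$ for all $f\in P$, keeping the other variables generic.

No factor $\zeta_f-\zeta_e$ with $f\in\{e',e''\}$ tends to zero. That would require $f'=e'$, whereas $e'$ is a flanking bond neither of itself nor of $e''$. So the limit of column $f$ is nonzero in row $f$, and zero elsewhere except in the row of the successor of $f$. The limit matrix is triangular with nonzero diagonal. ∎

For arbitrary subdictionaries, the rank problem contains generic bar-and-joint rigidity in $\mathbb R^3$. The formulas above thus rely on the structure of the bond-diagram dictionary.

**Proposition 12.** *Let $\Gamma$ be a graph with $m$ edges whose edge lengths have generic rank $s$ in $\mathbb R^3$. One can construct from $\Gamma$ a set of $42m$ torsions with generic rank $34m+s$.*

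**Proof.** Add two atoms $o,o'$ to the vertex set $X$ of $\Gamma$. For each edge $vw$, insert six new pairs of atoms in a sequence between $\{v,w\}$ and $\{o,o'\}$. Consecutive pairs form seven tetrahedra. Take the six torsions of each.

By Theorem 10, a null vector is an infinitesimal similarity on each tetrahedron. Consecutive similarities have the same dilation rate and differ by a rotation about the shared edge. Rotations about six generic lines form a basis of the infinitesimal rigid motions. So the first and last similarities may be any two with equal dilation rates, and they determine the others.

Velocities of $v,w,o,o'$ therefore extend along the chain exactly when $\|r_v-r_w\|/\|r_o-r_{o'}\|$ is stationary, and the extensions form a two-parameter family. Choose the velocities of $o,o'$ freely and subtract a dilation. What remains on $X$ is an infinitesimal flex of $\Gamma$. The nullity is thus $6+(3|X|-s)+2m$, on $|X|+2+12m$ atoms. ∎

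## 6 Examples

**Ranks of common molecules.** Table 1 evaluates the formulas. Its first three rows are the molecules studied by Koelle et al.

| Molecule | $N$ | Torsions | $\rho$ | $\kappa_3$ | $\kappa_6$ | $t$ | $\ell_1$ | $\ell_2$ | Rank | Rank with lengths |
|---|---|---|---|---|---|---|---|---|---|---|
| Ethanol | 9 | 12 | 4 | 4 | 7 | 0 | 4 | 2 | 8 | 16 |
| Malonaldehyde | 9 | 12 | 4 | 4 | 7 | 0 | 4 | 2 | 8 | 16 |
| Toluene | 15 | 30 | 14 | 5 | 6 | 0 | 3 | 5 | 22 | 36 |
| Cyclopropane | 9 | 24 | 5 | 3 | 6 | 2 | 0 | 6 | 12 | 21 |
| Cyclohexane | 18 | 54 | 12 | 6 | 6 | 0 | 0 | 12 | 30 | 48 |
| Bicyclo[2.2.2]octane | 22 | 81 | 18 | 3 | 6 | 0 | 0 | 14 | 43 | 60 |
| Adamantane | 26 | 108 | 24 | 3 | 6 | 0 | 0 | 16 | 53 | 72 |
| Cubane | 16 | 108 | 20 | 3 | 6 | 0 | 0 | 8 | 33 | 42 |

*Table 1: Generic ranks given by Theorems 7 and 9.*

By Corollary 8, the torsions locally determine every bond angle in the last three molecules. In cyclohexane they miss three bending directions, which disappear once the bond lengths are fixed.

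**Partial information need not be global.** Corollary 8 has no global form analogous to Theorem 10. Let $G$ be the carbon skeleton of bicyclo[2.2.2]octane, which consists of two branch atoms joined by three threads of three bonds.

Place the branch atoms at $0$ and $(0,0,2)$. Let the bonds of one thread point along

$$
d_1=(1,1,1),\qquad d_2=(\sin\psi,\,-1-\cos\psi,\,\sin\psi),\qquad d_3=(-\cos\psi,\,-\sin\psi,\,1).
$$

At $\psi=0$ these vectors are independent and $d_1+\tfrac12d_2+d_3=(0,0,2)$. So for small $\psi$ the thread closes with positive bond lengths. Obtain the other two threads by rotating through $\pm2\pi/3$ about the vertical axis.

The hinge normals of the first thread are parallel to $(1,0,-1)$ and $(\cos\psi,\sin\psi,1)$. As $\psi$ varies, the lower bond directions and normals stay fixed, while the upper ones rotate together. The torsions about the first and third bonds are therefore constant. The middle torsion has constant sign and cosine $(1-\cos\psi)/2$.

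Hence $\psi$ and $-\psi$ give the same signed torsions. For small $\psi\ne0$ their bond angles differ, because $\|d_2\|$ is even in $\psi$ and $d_1\cdot d_2=2\sin\psi-1-\cos\psi$.

Yet the rank condition holds at both configurations. The difference of the angular velocities at the branch atoms must be orthogonal to the three middle bonds, which are independent. This difference therefore vanishes, every $\omega\in\Omega(H,n)$ is constant, and all bond angle gradients lie in the span of the torsion gradients.

## 7 Conclusion

The generic rank of a torsion dictionary can be read from the bond diagram, with or without bond length constraints. One can therefore tell, before running a simulation, how many deformations the dictionary will miss and which skeleton bond angles it can account for. When it misses nothing, the signed torsions determine the shape globally.

Two questions remain open here. The rank formulas are generic, and the rank can drop at planar or symmetric equilibrium geometries. Also, the proof of global recovery uses the signs of the torsions. We do not know for which diagrams the unsigned torsions suffice.

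## Appendix A. Sending hinges to infinity

Recall that $H'$ is the set of hinges lying on no triangle.

**Lemma 13.** *If $Z\subseteq H'$ is 6-colorable, then $\{a_v\otimes h_v:v\in H'\}$ generically has rank at least $|Z|$.*

**Proof.** Let $v^-$ and $v^+$ be the atoms before and after $v$ on its thread. Rescale the normal to

$$
n_v=(r_v-r_{v^-})\times(r_{v^+}-r_v).
$$

All entries are now polynomials in $r$, so it suffices to attain the rank at one placement of the atoms.

Split $Z$ into two 3-colorable sets $Z_1$ and $Z_2$. Since $a_v$ is constant along a thread, each thread contains at most three elements of each set. A thread that meets $H'$ has all its hinges in $H'$, so we may move these elements along it without affecting colorability. Place the elements of $Z_2$ on the last interior atoms of their thread.

If $K$ is a ring and $Z\ne H$, use an atom outside $Z$ as both ends of the thread. The case of a ring with $Z=H$ is treated at the end.

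*The limit.* Put each $v\in Z_2$ at $s_v/\varepsilon$, keep the other atoms fixed, and let $\varepsilon\to0$. After multiplication by a suitable power of $\varepsilon$, the vector $h_v$ tends to

$$
(\hat n_v,\;r_v\times\hat n_v)\quad\text{for }v\in Z_1,\qquad (0,\;m_v)\quad\text{for }v\in Z_2,
$$

where $m_v=s_v\times\hat n_v$ and $\hat n_v$ is the leading coefficient of $n_v$, computed below. The limit family is block triangular. It is independent provided that both

$$
\{a_v\otimes\hat n_v\}_{v\in Z_1}\qquad\text{and}\qquad\{a_v\otimes m_v\}_{v\in Z_2}
$$

are independent, and independence then persists for small $\varepsilon$. Each condition is the nonvanishing of a polynomial in the fixed positions and the $s_v$. We may therefore verify them at different parameter values.

*The first family.* For $v\in Z_1$ we have $\hat n_v=n_v$, unless $v^+\in Z_2$, in which case $\hat n_v=(r_v-r_{v^-})\times s_{v^+}$. Take the fixed positions from a generic configuration $r$ of all of $K$, and set $s_w=r_w-r_{w^-}$ for $w\in Z_2$. Then $\hat n_v$ is the normal of that configuration for every $v\in Z_1$. Since $Z_1$ is 3-colorable and $t(Z_1)=0$, equation (3) and Lemmas 3 and 6 give independence.

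*The second family.* Choose the fixed positions to be distinct. Suppose a thread has $j\in\{1,2,3\}$ atoms in $Z_2$, numbered in order, and consider $m_1\wedge\dots\wedge m_j\in\Lambda^j\mathbb R^3$.

Because $a_v$ is constant on each thread, the exterior product of the second family is a multilinear function of these thread products. This function is nonzero, as one sees by assigning coordinate vectors to the three color classes. Different threads use different variables $s_v$. So it is enough to show that the values of each thread product span $\Lambda^j\mathbb R^3$.

- For $j=1$, we have $\hat n_1=s_1\times\delta$, where $\delta=r_{v^+}-r_{v^-}\neq0$. The vectors $m_1=(s_1\cdot\delta)s_1-\|s_1\|^2\delta$ span $\mathbb R^3$.
- For $j=2$, we have $\hat n_1=\hat n_2=\nu$, where $\nu=s_1\times s_2$. The vectors $m_1\times m_2=\|\nu\|^2\nu$ span $\mathbb R^3$.
- For $j=3$, the leading normals are $s_1\times s_2$, $(s_2-s_1)\times(s_3-s_2)$ and $s_2\times s_3$. Take $s_1=(1,0,0)$, $s_2=(0,1,0)$ and $s_3=(0,2,1)$. Then $m_1=(0,-1,0)$, $m_2=(-1,0,-1)$ and $m_3=(0,1,-2)$, with determinant $2$.

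*The remaining rings.* Suppose $K$ is a ring and $Z=H$. Its length is then $3+j$ with $1\le j\le3$. Let $Z_1$ be three consecutive atoms, joined by bond vectors $b$ and $b'$, and let $Z_2$ be the other atoms. The argument for the second family is unchanged. The leading normals on $Z_1$ are $b\times s_j$, $b\times b'$ and $b'\times s_1$. They are independent when $s_1=s_j$ and $b,b',s_1$ form a basis. ∎
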